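# A Short Proof of Dual Attainment in Extreme Points for Vectorial Linear Programs of Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the attainment theorem of Heyde, Löhne and Tammer [5]. That theorem deals with vectorial linear programs in $\mathbb{R}^q$ with constraints $Ax\ge b$, an objective matrix of rank $q$ and a closed convex ordering cone $C\neq\mathbb{R}^q$ with nonempty interior. It states that the supremum of the set-valued dual program, if it is a subset of $\mathbb{R}^q$, is generated by the extreme points of the dual feasible set. We give a short, self-contained proof under the same assumptions. The required extreme points are obtained as maximizers of a linear function minus a small multiple of $\sum_i\sqrt{u_i}$. No representation theorem for convex sets, recession argument or duality theorem is used.

## 1 Introduction

Set-valued dual programs allow one to treat linear vector optimization in close analogy to scalar linear programming. Such a theory was set up by Löhne and Tammer [8]. For later work on duality in the linear case see Heyde, Löhne [4], Heyde, Löhne, Tammer [6], Luc [9], Hamel, Löhne, Rudloff [3] and Löhne [7]. For algorithms it matters whether the extreme points of the dual feasible set suffice to obtain the dual optimal value. Heyde, Löhne and Tammer [5] found that they need not suffice when the primal variables are sign-constrained. Their main result [5, Theorem 3.4] gives a positive answer for constraints $Ax\ge b$, provided that the objective matrix has full row rank and the dual value is a subset of $\mathbb{R}^q$. The ordering cone need not be polyhedral, and the dual feasible set may be unbounded.

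The proof in [5] writes a feasible point in terms of extreme points and extreme directions. It handles the points by a quasi-convexity inequality in a lattice of sets and eliminates the directions by a separate argument. Our aim is to dispense with this decomposition. A point lies strictly below some dual value exactly when a certain linear function is positive somewhere on the dual feasible set. Subtracting a small multiple of $\sum_i\sqrt{u_i}$ preserves this property and makes the function strictly convex. It also forces a maximizer to exist, and the maximizer is the extreme point we need.

After recalling the definitions, we prove all five assertions of [5, Theorem 3.4] and the corollary for polyhedral cones [5, Corollary 3.5]. The last section compares the proof with earlier arguments and names the sources of its ingredients.

## 2 Preliminaries

We use the notions of [5, 8]. Throughout, $C\subsetneq\mathbb{R}^q$ is a closed convex cone and $c\in\operatorname{int}C$ is fixed. For $B\subseteq\mathbb{R}^q$ put

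$$\operatorname{Min}B:=B\setminus(B+\operatorname{int}C),\qquad \operatorname{Max}B:=B\setminus(B-\operatorname{int}C),$$

$$\operatorname{Cl}_\pm B:=\{y\in\mathbb{R}^q\mid y\pm\operatorname{int}C\subseteq B\pm\operatorname{int}C\}.$$

The *infimal set* $\operatorname{Inf}B$ is $\{-\infty\}$ if $\operatorname{Cl}_+B=\mathbb{R}^q$, it is $\{+\infty\}$ if $\operatorname{Cl}_+B=\emptyset$, and it is $\operatorname{Min}\operatorname{Cl}_+B$ otherwise. One also sets $\operatorname{Cl}_+\{-\infty\}:=\mathbb{R}^q$ and $\operatorname{Cl}_+\{+\infty\}:=\emptyset$. The sets that equal their own infimal set form the family $\mathcal I$, and $B_1\preccurlyeq B_2$ means $\operatorname{Cl}_+B_1\supseteq\operatorname{Cl}_+B_2$.

The *supremal set* is $\operatorname{Sup}B:=-\operatorname{Inf}(-B)$. By the definition of $\operatorname{Cl}_-$ we have $B\subseteq\operatorname{Cl}_-B$ and $\operatorname{Cl}_-B-\operatorname{int}C=B-\operatorname{int}C$. Thus the definition of $\operatorname{Sup}B$ reads (cf. Nieuwenhuis [10])

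$$\operatorname{Sup}B=\begin{cases}\{-\infty\}&\text{if }B=\emptyset,\\ \{+\infty\}&\text{if }\operatorname{Cl}_-B=\mathbb{R}^q,\\ (\operatorname{Cl}_-B)\setminus(B-\operatorname{int}C)&\text{otherwise.}\end{cases}\tag{1}$$

In particular, $\operatorname{Sup}B$ depends only on the set $B-\operatorname{int}C$, is disjoint from it, and equals $\{+\infty\}$ if that set is $\mathbb{R}^q$.

Let

$$B_c:=\{c^*\in\mathbb{R}^q\mid \langle c^*,c\rangle=1,\ \langle c^*,k\rangle\ge0\text{ for all }k\in C\}.$$

This set is closed and convex. It is also bounded: if $C$ contains the closed ball of radius $\delta>0$ around $c$, the choice $k=c-\delta c^*/\|c^*\|$ gives $\|c^*\|\le1/\delta$.

Given $M\in\mathbb{R}^{q\times n}$, $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$, the primal problem is to minimize $Mx$ with respect to $C$ subject to $Ax\ge b$. Its dual is

$$(\mathrm{LD}^1_c)\qquad\begin{cases}\bar D_c:=\operatorname{Sup}D_c[T_c],\\ D_c(u):=c\,u^Tb+\operatorname{Inf}(M-c\,u^TA)[\mathbb{R}^n],\\ T_c:=\{u\in\mathbb{R}^m\mid u\ge0,\ \exists c^*\in B_c:\ A^Tu=M^Tc^*\},\end{cases}$$

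where $D_c[U]:=\bigcup_{u\in U}D_c(u)$. The set of extreme points of a convex set $T$ is denoted by $\operatorname{ext}T$.

## 3 Attainment in Extreme Points

A small example shows that the proof has to use the assumption $\bar D_c\subseteq\mathbb{R}^q$. It is followed by two propositions and the theorem.

**Example 3.1** Take $q=n=1$, $m=2$, $C=\mathbb{R}_+$, $c=1$, $M=1$, $A=(1,-1)^T$ and $b=(1,0)^T$. Then $T_c=\{u\ge0\mid u_1-u_2=1\}$ and $D_c(u)=\{u_1\}$, so $\bar D_c=\{+\infty\}$. The only extreme point, $(1,0)^T$, has the value $\{1\}$.

**Proposition 3.2** *Let $c^*\in B_c$, $\beta\in\mathbb{R}$ and $H:=\{y\in\mathbb{R}^q\mid\langle c^*,y\rangle=\beta\}$. Then*

$$H-\operatorname{int}C=\{y\mid\langle c^*,y\rangle<\beta\},\qquad \operatorname{Cl}_+H=\{y\mid\langle c^*,y\rangle\ge\beta\},\qquad\operatorname{Inf}H=H.$$

**Proof.** The functional $\langle c^*,\cdot\rangle$ is nonzero and nonnegative on $C$, hence positive on $\operatorname{int}C$. It takes the value $t$ at $tc$, so it maps $\operatorname{int}C$ onto $(0,\infty)$. As $H$ is one of its level sets, $H-\operatorname{int}C$ and $H+\operatorname{int}C$ are the open half-spaces below and above $H$. Hence $y\in\operatorname{Cl}_+H$ means that $\langle c^*,y\rangle+t>\beta$ for all $t>0$, which is the second formula. Removing $\operatorname{Cl}_+H+\operatorname{int}C=\{y\mid\langle c^*,y\rangle>\beta\}$ from $\operatorname{Cl}_+H$ leaves $H$. $\square$

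**Proposition 3.3** *Let $T\subseteq\mathbb{R}^m_+$ be closed and convex, and let $g:\mathbb{R}^m\to\mathbb{R}$ be linear and bounded above on $T$. If $g(u)>0$ for some $u\in T$, then $g(v)>0$ for some $v\in\operatorname{ext}T$.*

**Proof.** Choose $\varepsilon>0$ so small that the continuous function

$$h(x):=g(x)-\varepsilon\sum_{i=1}^m\sqrt{x_i}\qquad(x\in T)$$

is positive at $u$. The set $\{x\in T\mid h(x)\ge0\}$ is closed, and it is bounded because $\varepsilon\sum_i\sqrt{x_i}\le\sup_Tg$ on it. Hence $h$ has a maximizer $v$ on $T$, and $g(v)\ge h(v)\ge h(u)>0$. The square root is strictly concave on $[0,\infty)$, so $h$ is strictly convex. Its maximizer $v$ therefore cannot lie strictly between two distinct points of $T$. $\square$

**Theorem 3.4** ([5, Theorem 3.4]) *In problem $(\mathrm{LD}^1_c)$ assume $\operatorname{rank}M=q$, and put $L:=(MM^T)^{-1}MA^T$.*

(i) *If $u\in\mathbb{R}^m$ and $c^*\in\mathbb{R}^q$ satisfy $A^Tu=M^Tc^*$, then $c^*=Lu$.*

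(ii) *$L[T_c]\subseteq B_c$.*

(iii) *For every $u\in T_c$ we have $D_c(u)=\{y\in\mathbb{R}^q\mid\langle Lu,y\rangle=\langle u,b\rangle\}\in\mathcal I$.*

(iv) *If $u$ is a convex combination of $u_1,\dots,u_r\in T_c$, then $D_c(u)\preccurlyeq\operatorname{Sup}\bigcup_{i=1}^rD_c(u_i)$.*

(v) *If $\bar D_c\subseteq\mathbb{R}^q$, then $\bar D_c=\operatorname{Sup}D_c[\operatorname{ext}T_c]$.*

**Proof.** (i) The matrix $MM^T$ is invertible by the rank assumption. Multiply the equation by $(MM^T)^{-1}M$.

(ii) By (i), the vector $c^*$ in the definition of $T_c$ can only be $Lu$. Thus

$$T_c=\{u\ge0\mid Lu\in B_c,\ A^Tu=M^TLu\}.\tag{2}$$

This gives (ii) and shows that $T_c$ is closed and convex.

(iii) With $c^*:=Lu$ we have $M-c\,u^TA=(I-c\,c^{*T})M$, and $M$ is surjective. Since $\langle c^*,c\rangle=1$, the matrix $I-c\,c^{*T}$ maps $\mathbb{R}^q$ into $H:=\{y\mid\langle c^*,y\rangle=0\}$ and fixes each point of $H$. So $(M-c\,u^TA)[\mathbb{R}^n]=H$. By Proposition 3.2, $D_c(u)=\langle u,b\rangle c+H$. This is the stated hyperplane, and it belongs to $\mathcal I$ by the same proposition.

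For $y\in\mathbb{R}^q$ we now introduce the linear function

$$g_y(u):=\langle u,b\rangle-\langle Lu,y\rangle .$$

For $u\in T_c$, assertion (iii) and Proposition 3.2 give

$$y\in D_c(u)-\operatorname{int}C\iff g_y(u)>0,\qquad\quad y\in\operatorname{Cl}_+D_c(u)\iff g_y(u)\le0.\tag{3}$$

(iv) Let $V$ be the supremal set in question. If $V=\{+\infty\}$, there is nothing to prove. Otherwise $V\subseteq\mathbb{R}^q$, and by (1) and (3) each $y\in V$ satisfies $g_y(u_i)\le0$ for all $i$. By linearity $g_y(u)\le0$, that is, $y\in\operatorname{Cl}_+D_c(u)$. Thus $V+\operatorname{int}C\subseteq D_c(u)+\operatorname{int}C$, and so $\operatorname{Cl}_+V\subseteq\operatorname{Cl}_+D_c(u)$.

(v) As $\bar D_c\ne\{+\infty\}$, some $z\in\mathbb{R}^q$ lies outside $D_c[T_c]-\operatorname{int}C$. By (3), $g_z\le0$ on $T_c$. For every $y\in\mathbb{R}^q$ it follows that

$$g_y(u)=g_z(u)+\langle Lu,z-y\rangle\le\|z-y\|/\delta\qquad(u\in T_c),$$

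because $Lu\in B_c$. By Proposition 3.3, $g_y$ is therefore positive somewhere on $T_c$ if and only if it is positive somewhere on $\operatorname{ext}T_c$. In view of (3), this says

$$D_c[T_c]-\operatorname{int}C=D_c[\operatorname{ext}T_c]-\operatorname{int}C .$$

By (1), the two supremal sets coincide. $\square$

**Corollary 3.5** ([5, Corollary 3.5]) *Assume that $\operatorname{rank}M=q$, that $C$ is polyhedral and that $\bar D_c\subseteq\mathbb{R}^q$. Then $T_c$ is a polyhedron with vertices $u_1,\dots,u_k$, where $k\ge1$, and*

$$\bar D_c=\operatorname{Sup}\bigcup_{i=1}^kD_c(u_i)=\operatorname{Max}\bigcup_{i=1}^kD_c(u_i).$$

**Proof.** A polyhedral cone is finitely generated, and a polyhedron has finitely many extreme points [11, Section 19]. So $B_c$ is a polyhedron, and by (2) so is $T_c$. With $B:=D_c[\operatorname{ext}T_c]$, Theorem 3.4 (v) gives $\bar D_c=\operatorname{Sup}B$. In particular $B\neq\emptyset$, so $k\ge1$.

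Let $y\in\operatorname{Cl}_-B$. For every $t>0$ we have $y-tc\in B-\operatorname{int}C$, so (3) yields

$$0<\max_ig_{y-tc}(u_i)=\max_ig_y(u_i)+t .$$

Hence $g_y(u_i)\ge0$ for some $i$, which means $y\in B\cup(B-\operatorname{int}C)$. Together with $B\subseteq\operatorname{Cl}_-B$ and (1), this gives $\operatorname{Sup}B=B\setminus(B-\operatorname{int}C)=\operatorname{Max}B$. $\square$

## 4 Comparison with earlier proofs

The original proof of (v) in [5] rests on the representation theorem [11, Theorem 18.5], by which a closed convex set without lines is the convex hull of its extreme points and extreme directions. The part of a feasible point that comes from extreme points is estimated by (iv), which is obtained there through a lattice isomorphism from [8]. For the remaining part, one shows that $L$ vanishes on recession directions and rules out an increase of $D_c$ along them by contradiction. In Section 3, a single maximization replaces these steps, and (v) no longer depends on (iv). In addition, (iii) is derived in [5] from a rank estimate for rank-one perturbations of $M$, for which we have substituted the projection $I-c\,c^{*T}$. Our proofs of (i) and (ii) are those of [5], and the half-space description in (3) also occurs there.

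The closest later work concerns polyhedral cones. Attainment in finitely many vertices is among the results that [6] reports for multiple objective linear programs; we do not compare with the proof given there in detail. The function $g_y$ is the objective of the scalar program

$$\max\ \langle u,b\rangle-\langle c^*,y\rangle\quad\text{subject to}\quad u\ge0,\ A^Tu=M^Tc^*,\ c^*\in B_c,$$

after elimination of $c^*$. This is the program $(\mathrm D_2(y))$ of [3, Section 3.2], see also [4]. The sign of its optimal value is used in [3, Proposition 4.2] to locate $y$ relative to the primal image. For polyhedral $C$ one could quote the existence of an optimal vertex of a bounded linear program in place of Proposition 3.3. This imports the essential step and leaves the other steps as they are. It also fails to cover Theorem 3.4 in full, as Example 4.2 shows.

**Remark 4.1** The statement of Proposition 3.3 is known; it is a special case of [11, Theorem 32.3]. It is also classical that maximizers of strictly convex functions are extreme points. The concave sums $\sum_ix_i^p$ with $0<p<1$ are familiar from sparse optimization over polyhedra, see Ge, Jiang, Ye [2] and Fung, Mangasarian [1]. What we contribute is the use of such a penalty together with (1) and (3). The one term $\varepsilon\sum_i\sqrt{u_i}$ deals with the unboundedness of $T_c$ and produces the extreme point at the same time.

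We close with an instance of Theorem 3.4 (v) in which $T_c$ is neither compact nor polyhedral.

**Example 4.2** Let $q=n=3$, $m=6$, $C=\{y\mid y_3\ge(y_1^2+y_2^2)^{1/2}\}$, $c=(0,0,1)^T$, and

$$M=I,\qquad A=\begin{pmatrix}I\\-I\end{pmatrix},\qquad b=0 .$$

Then $B_c$ is the unit disc in the plane $c_3^*=1$, and $T_c=\{(u',u'')\ge0\mid u'-u''\in B_c\}$ is unbounded. We have $L[T_c]=B_c$, so (3) gives $D_c[T_c]-\operatorname{int}C=\mathbb{R}^3\setminus C$. By (1), $\bar D_c=\operatorname{bd}C$.

If a finite set $U\subseteq T_c$ generated this supremum, the argument for Corollary 3.5 would give $\operatorname{bd}C\subseteq D_c[U]$. This is impossible, because finitely many planes cannot cover the surface of a circular cone. By Theorem 3.4 (v), $T_c$ has infinitely many extreme points.
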